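\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the chi-square approximation for individual eigenvalues of a singular Wishart matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Shimizu and Hashiguchi that the normalized eigenvalues of a singular Wishart matrix have chi-square limits under infinite dispersion of the population eigenvalues.
Using only the min--max principle, we place each eigenvalue between two explicit functions of chi-square variables, and the two bounds have the same limit.
No density of the matrix or of its eigenvalues is needed.
The same inequality yields the $F$ approximation for a two-sample test and an error bound whose constant does not depend on the dimension.
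\end{abstract}

\end{frontmatter}

\section{Introduction}

In principal component analysis, inference on the population eigenvalues is based on the eigenvalues of a Wishart matrix.
Their exact distributions are hard to evaluate, and one way to obtain usable approximations is to let the population eigenvalues move infinitely far apart.
Takemura and Sheena (2005) obtained independent chi-square limits in this regime for a non-singular Wishart matrix.
Sheena and Takemura (2008) extended the result to blocks of eigenvalues.
These papers analyze the joint density of eigenvalues and eigenvectors in local coordinates on the orthogonal group.
Nasuda et al. (2022) studied the same regime for the beta-Wishart ensemble.

The singular case was treated by Shimizu and Hashiguchi (2023), whose main theorem gives the limit $\chi^2_{n-i+1}$ for the $i$-th normalized eigenvalue with sample size $n$.
They expressed the joint density by a hypergeometric function of two matrix arguments and replaced that function by the Laplace approximation of Butler and Wood (2005).
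They then simplified the approximate density by a separate lemma on the dispersion of the sample eigenvalues.
We prove their theorem from a single two-sided inequality, Proposition~\ref{prop:bounds}.
It replaces all of these steps and leaves no approximation error to be justified.

The ingredients of the inequality come from earlier work.
Stewart and Zhang (1991) and Stewart (2001) developed approximations for the eigenvalues of graded matrices, which are the deterministic counterpart of the limit considered here.
Comparing a singular value with the leading and trailing blocks of a triangular factor is standard for rank-revealing QR factorizations; see Hong and Pan (1992).
The use of distances between rows and subspaces to bound a smallest singular value appears in Rudelson and Vershynin (2008) and in the negative second moment identity of Tao and Vu (2010).
For sample covariance matrices, Jung and Marron (2009) worked with the dual matrix $X^\top X$, as we do in the upper bound.
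Barzilai and Shamir (2024) derived relative eigenvalue bounds from the min--max principle, but their two bounds do not meet for a fixed sample size.
Our contribution is to combine these ideas so that both bounds have the same leading term and every distance in them has the required chi-square distribution.
None of the results just mentioned is assumed in our proof.

The remaining sections are arranged in the following way.
Section~\ref{sec:main} contains the complete proof.
Section~\ref{sec:test} applies the result to the comparison of eigenvalues in two populations.
Lastly, Section~\ref{sec:accuracy} bounds the error when the dispersion is finite.

\section{Bounds and limiting distributions for eigenvalues of a singular Wishart matrix}
\label{sec:main}

Let $X$ be an $m\times n$ matrix, $m>n$, whose columns are independent $N_m(0,\Sigma)$ vectors, and let $W=XX^\top\sim W_m(n,\Sigma)$.
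We write $\lambda_1\geq\cdots\geq\lambda_m>0$ for the eigenvalues of $\Sigma$ and $\ell_1\geq\cdots\geq\ell_n$ for the $n$ largest eigenvalues of $W$.
The latter are also the eigenvalues of $X^\top X$.

Multiplying $X$ on the left by an orthogonal matrix does not change $\ell_1,\dots,\ell_n$, so we may take $\Sigma$ to be diagonal.
The $j$-th row of $X$ is then $\sqrt{\lambda_j}\,z_j^\top$, where $z_1,\dots,z_m$ are independent $N_n(0,I_n)$ vectors.
Since only distributions are in question, we use the same $z_1,\dots,z_m$ for every $\Sigma$.
With probability one, any $n$ of these vectors are linearly independent, and we work on this event.

We use the min--max principle in the following form; see Theorem~4.2.6 of Horn and Johnson (2013).
If $\mu_k$ is the $k$-th largest eigenvalue of a real symmetric $p\times p$ matrix $A$, and $S,T\subseteq\mathbb{R}^p$ are subspaces of dimensions $k$ and $p-k+1$, then
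\begin{align}
\label{minmax}
\min_{a\in S,\ \|a\|=1}a^\top Aa\ \leq\ \mu_k\ \leq\ \max_{u\in T,\ \|u\|=1}u^\top Au.
\end{align}

For $1\leq k\leq n$ and $1\leq j\leq m$, we define the squared distances
\begin{align*}
Q_{kj}=
\begin{cases}
\mathrm{dist}^2\bigl(z_j,\ \mathrm{span}\{z_h : h\leq k,\ h\neq j\}\bigr), & j\leq k,\\
\mathrm{dist}^2\bigl(z_j,\ \mathrm{span}\{z_h : h<k\}\bigr), & j\geq k,
\end{cases}
\end{align*}
where the span of the empty set is $\{0\}$.
The two expressions agree for $j=k$.
All $Q_{kj}$ are positive, and none depends on $\Sigma$.
Their distribution follows from the classical argument behind the decomposition of Bartlett (1933).

\begin{lemma}
\label{lem:chi}
Each $Q_{kj}$ is distributed as $\chi^2_{n-k+1}$, and $Q_{11},\dots,Q_{nn}$ are independent.
\end{lemma}

\begin{proof}
Condition on the $k-1$ vectors that span the subspace in the definition of $Q_{kj}$.
They are independent of $z_j$, so the coordinates of $z_j$ along an orthonormal basis of their orthogonal complement are $n-k+1$ independent $N(0,1)$ variables.
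The sum of the squares of these coordinates is $Q_{kj}$.
In particular, $Q_{kk}$ is independent of $(z_1,\dots,z_{k-1})$, which determines $Q_{11},\dots,Q_{k-1,k-1}$.
\end{proof}

Applying \eqref{minmax} once to $X^\top X$ and once to $XX^\top$ gives the following bounds.

\begin{proposition}
\label{prop:bounds}
For every $\Sigma$ and $1\leq k\leq n$, we have
\begin{align}
\label{bounds}
\Biggl(\sum_{j=1}^{k}\frac{1}{\lambda_jQ_{kj}}\Biggr)^{-1}\ \leq\ \ell_k\ \leq\ \sum_{j=k}^{m}\lambda_jQ_{kj}.
\end{align}
\end{proposition}

\begin{proof}
Let $u$ be a unit vector in $T=\{z_1,\dots,z_{k-1}\}^\perp$, which has dimension $n-k+1$.
For $j\geq k$, the projection of $z_j$ onto $T$ has squared length $Q_{kj}$.
Hence
\begin{align*}
u^\top X^\top Xu=\sum_{j=k}^{m}\lambda_j(z_j^\top u)^2\leq\sum_{j=k}^{m}\lambda_jQ_{kj},
\end{align*}
and \eqref{minmax} gives the upper bound.

Next, let $a$ be a unit vector in the span $S$ of the first $k$ coordinate vectors of $\mathbb{R}^m$.
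For each $j\leq k$, the vector $X^\top a$ is $a_j\sqrt{\lambda_j}\,z_j$ plus an element of $\mathrm{span}\{z_h : h\leq k,\ h\neq j\}$.
Therefore $a^\top Wa=\|X^\top a\|^2\geq a_j^2\lambda_jQ_{kj}$.
Hence
\begin{align*}
1=\sum_{j=1}^{k}a_j^2\leq a^\top Wa\,\sum_{j=1}^{k}\frac{1}{\lambda_jQ_{kj}},
\end{align*}
and \eqref{minmax} gives the lower bound.
\end{proof}

The dispersion of the first $k$ population eigenvalues is measured by
\begin{align*}
\rho_k=\max_{1\leq i\leq k}\frac{\lambda_{i+1}}{\lambda_i},\qquad 1\leq k\leq n.
\end{align*}
We can now prove the main result.
The case $k=n$ is Theorem~1 of Shimizu and Hashiguchi (2023), stated together with the joint limit, and the case $k<n$ covers their Remark~1.

\begin{theorem}
\label{thm:main}
Let $W\sim W_m(n,\Sigma)$, where $m>n\geq k\geq1$ are fixed.
If $\rho_k\to0$, then
\begin{align*}
\ell_i/\lambda_i\stackrel{d}{\to}\chi^2_{n-i+1},\qquad 1\leq i\leq k.
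\end{align*}
The convergence in distribution holds jointly, and the $k$ limits are independent.
\end{theorem}

\begin{proof}
For $i\leq k$, Proposition~\ref{prop:bounds} gives
\begin{align}
\label{scaled}
\Biggl(\frac{1}{Q_{ii}}+\sum_{j<i}\frac{\lambda_i}{\lambda_j}\frac{1}{Q_{ij}}\Biggr)^{-1}
\ \leq\ \frac{\ell_i}{\lambda_i}\ \leq\
Q_{ii}+\sum_{j>i}\frac{\lambda_j}{\lambda_i}Q_{ij}.
\end{align}
Every ratio of population eigenvalues in these sums is at most $\rho_k$, and the $Q_{ij}$ do not depend on $\Sigma$.
Thus both sides tend to $Q_{ii}$, and $(\ell_1/\lambda_1,\dots,\ell_k/\lambda_k)\to(Q_{11},\dots,Q_{kk})$ with probability one.
Lemma~\ref{lem:chi} identifies the distribution of the limit.
\end{proof}

\begin{remark}
\label{rem:gaps}
For a single index $i$, \eqref{scaled} gives $\ell_i/\lambda_i\to Q_{ii}$ as soon as $\lambda_{i+1}/\lambda_i\to0$ and, if $i\geq2$, $\lambda_i/\lambda_{i-1}\to0$.
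The other population eigenvalues need not be dispersed or even distinct.
The proof also covers the non-singular case $m\leq n$, with $k\leq m$ and $\lambda_{m+1}=0$.
\end{remark}

The same bounds apply in the high dimension, low sample size setting, where $n$ is fixed and $m$ may grow.
Put
\begin{align}
\label{delta}
\delta_k=\sum_{j<k}\frac{\lambda_k}{\lambda_j}+\sum_{j>k}\frac{\lambda_j}{\lambda_k},
\end{align}
and suppose that $\delta_k\to0$.
In \eqref{scaled} with $i=k$, the sum on the left has $k-1$ terms, each tending to zero.
The sum on the right is nonnegative and has mean at most $(n-k+1)\delta_k$.
Hence $\ell_k/\lambda_k\to Q_{kk}$ in probability.
For example, $\Sigma=\mathrm{diag}(m^3,m^2,1,\dots,1)$ and $n\geq2$ give $\ell_2/\lambda_2\stackrel{d}{\to}\chi^2_{n-1}$ as $m\to\infty$.
For spikes of different orders, the $n$ degrees of freedom that appear in Section~4.5 of Jung and Marron (2009) therefore apply to the largest eigenvalue only.

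\section{Application to the comparison of eigenvalues in two populations}
\label{sec:test}

This section turns to the two-sample problem.
Let $W^{(i)}\sim W_m(n_i,\Sigma^{(i)})$, $i=1,2$, be independent, where $m>n_i$.
We mark the sample and population eigenvalues by the superscript $(i)$.
For a given $k\leq\min(n_1,n_2)$, the hypothesis of interest is $H_0:\lambda_k^{(1)}=\lambda_k^{(2)}$.
Takeda (2001) based a test on $\ell_k^{(1)}/\ell_k^{(2)}$ in the non-singular case.
Shimizu and Hashiguchi (2023) gave an $F$ approximation in the singular case when the first $k$ population eigenvalues are spiked.
Only the gaps next to the $k$-th eigenvalue are needed for this.

\begin{corollary}
Let $m,n_1,n_2$ and $k$ be fixed, and put $\nu_i=n_i-k+1$.
Suppose for $i=1,2$ that $\lambda_{k+1}^{(i)}/\lambda_k^{(i)}\to0$ and, if $k\geq2$, that $\lambda_k^{(i)}/\lambda_{k-1}^{(i)}\to0$.
Then
\begin{align*}
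\frac{\ell_k^{(1)}/(\nu_1\lambda_k^{(1)})}{\ell_k^{(2)}/(\nu_2\lambda_k^{(2)})}\stackrel{d}{\to}F_{\nu_1,\nu_2}.
\end{align*}
\end{corollary}

\begin{proof}
By Remark~\ref{rem:gaps}, the independent variables $\ell_k^{(i)}/\lambda_k^{(i)}$ converge in distribution to $\chi^2_{\nu_i}$.
The assertion follows from the continuous mapping theorem.
\end{proof}

Under $H_0$, the population eigenvalues cancel.
Rejecting when $\nu_2\ell_k^{(1)}/(\nu_1\ell_k^{(2)})$ lies below the $\alpha/2$ quantile or above the $1-\alpha/2$ quantile of $F_{\nu_1,\nu_2}$ thus gives a test of limiting level $\alpha$.

\section{Accuracy of the approximation}
\label{sec:accuracy}

Since Proposition~\ref{prop:bounds} holds for every $\Sigma$, it also controls the relative error before any limit is taken.

\begin{proposition}
\label{prop:error}
Let $\nu=n-k+1\geq3$, and let $\delta_k$ be given by \eqref{delta}.
For every $m>n$ and every $\Sigma$, we have
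\begin{align*}
\mathrm{E}\,\biggl|\log\frac{\ell_k}{\lambda_kQ_{kk}}\biggr|\leq\frac{\nu}{\nu-2}\,\delta_k\leq3\delta_k.
\end{align*}
\end{proposition}

\begin{proof}
From \eqref{bounds} and $\log(1+t)\leq t$, we obtain
\begin{align}
\label{logerror}
\biggl|\log\frac{\ell_k}{\lambda_kQ_{kk}}\biggr|
\leq\sum_{j<k}\frac{\lambda_k}{\lambda_j}\frac{Q_{kk}}{Q_{kj}}+\sum_{j>k}\frac{\lambda_j}{\lambda_k}\frac{Q_{kj}}{Q_{kk}}.
\end{align}
For $j>k$, the variables $Q_{kj}$ and $Q_{kk}$ are independent $\chi^2_\nu$ given $z_1,\dots,z_{k-1}$, so their ratio has mean $\nu/(\nu-2)$.

For $j<k$, let $y_j$ and $y_k$ be the projections of $z_j$ and $z_k$ onto the $(\nu+1)$-dimensional space $\{z_h : h<k,\ h\neq j\}^\perp$, and let $\theta$ be the angle between them.
Then $Q_{kj}=\|y_j\|^2\sin^2\theta$ and $Q_{kk}=\|y_k\|^2\sin^2\theta$.
Hence $Q_{kk}/Q_{kj}=\|y_k\|^2/\|y_j\|^2$ is a ratio of independent $\chi^2_{\nu+1}$ variables, with mean $(\nu+1)/(\nu-1)\leq\nu/(\nu-2)$.
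Taking expectations in \eqref{logerror} completes the proof.
\end{proof}

As an illustration, take $m=50$, $n=10$ and $\lambda_j=200^{3/j}$, which is Case~1 in the simulation study of Shimizu and Hashiguchi (2023).
Here $\delta_1\leq(200^{3/2}+48\cdot200)/200^3<0.0016$, so the mean absolute logarithmic error for $\ell_1$ is below $0.002$.
The bound can be conservative.
For $\ell_2$ it exceeds $0.09$, whereas the simulated and approximate medians in their Table~1 differ by less than $2\%$.

\begin{thebibliography}{99}

\bibitem{Bartlett} M. S. Bartlett, On the theory of statistical regression, \emph{Proceedings of the Royal Society of Edinburgh} 53 (1933) 260--283.

\bibitem{BS} D. Barzilai and O. Shamir, Simple relative deviation bounds for covariance and Gram matrices, arXiv:2410.05754 (2024).

\bibitem{BW} R. W. Butler and A. T. A. Wood, Laplace approximations to hypergeometric functions of two matrix arguments, \emph{Journal of Multivariate Analysis} 94 (2005) 1--18.

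\bibitem{HP} Y. P. Hong and C.-T. Pan, Rank-revealing QR factorizations and the singular value decomposition, \emph{Mathematics of Computation} 58 (1992) 213--232.

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{JM} S. Jung and J. S. Marron, PCA consistency in high dimension, low sample size context, \emph{Annals of Statistics} 37 (2009) 4104--4130.

\bibitem{NSH} R. Nasuda, K. Shimizu and H. Hashiguchi, Asymptotic behavior of the distributions of eigenvalues for beta-Wishart ensemble under the dispersed population eigenvalues, \emph{Communications in Statistics--Theory and Methods} (2022).

\bibitem{RV} M. Rudelson and R. Vershynin, The Littlewood--Offord problem and invertibility of random matrices, \emph{Advances in Mathematics} 218 (2008) 600--633.

\bibitem{ST} Y. Sheena and A. Takemura, Asymptotic distribution of Wishart matrix for block-wise dispersion of population eigenvalues, \emph{Journal of Multivariate Analysis} 99 (2008) 751--775; arXiv:math/0609275.

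\bibitem{SH} K. Shimizu and H. Hashiguchi, Chi-square approximation for the distribution of individual eigenvalues of a singular Wishart matrix, arXiv:2306.05160 (2023).

\bibitem{Stewart} G. W. Stewart, On the eigensystems of graded matrices, \emph{Numerische Mathematik} 90 (2001) 349--370.

\bibitem{SZ} G. W. Stewart and G. Zhang, Eigenvalues of graded matrices and the condition numbers of a multiple eigenvalue, \emph{Numerische Mathematik} 58 (1991) 703--712.

\bibitem{Takeda} Y. Takeda, Permutation test for equality of each characteristic root in two populations, \emph{Journal of the Japanese Society of Computational Statistics} 14 (2001) 1--10.

\bibitem{TS} A. Takemura and Y. Sheena, Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix, \emph{Journal of Multivariate Analysis} 94 (2005) 271--299.

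\bibitem{TV} T. Tao and V. Vu, Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur), \emph{Annals of Probability} 38 (2010) 2023--2065.

\end{thebibliography}

\end{document}
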